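# The Fourth Moment of the Minimum Variance Estimator in Markovian Software Usage Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Test cases for a finite Markov usage model can be drawn from a shifted Markov chain, chosen to minimize the expected variance of an unbiased unreliability estimator. We ask which higher moments this optimal estimator possesses. Assume that every arc lies on a trajectory with positive prior failure probability, and that the prior attributes failures to single operations, possibly with correlations. We show that the fourth moment is then finite, whatever the tested program actually does. The number four is sharp: insisting on a finite moment of any larger order can raise the variance attainable by Markov chains by a factor exponential in the number of states. More generally, minimizing the moment of order $\alpha>1$ makes that of order $2\alpha$ finite, and the cross-entropy solution has finite variance. If all cycles come from structured while loops, the optimal estimator is bounded. For monotone priors, which admit failures caused by combinations of operations, the sharp guarantee drops from $4$ to $2r/(r-1)$, where $r\ge2$ bounds the size of the strongly connected components.

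**Keywords:** Software usage models, Markov chains, importance sampling, heavy tails, cross-entropy method.

## 1 Introduction

A Markov usage model describes a session with a program as a path through a finite graph whose arcs are program operations. Gutjahr [9] proposed to generate test cases from modified transition probabilities, and to weight each observed failure by the likelihood ratio of its path. Given prior failure probabilities, the transition probabilities of least expected variance solve a convex optimization problem.

A tester also has to report the precision of the estimate, and here higher moments enter. The third moment controls the normal approximation, and the fourth controls the error of the sample variance (see L'Ecuyer, Blanchet, Tuffin and Glynn [14]). In a model with cycles, neither need exist. If the shift makes a cycle less probable, each passage through it multiplies the weight by a constant larger than one, and the estimator acquires a power tail. The test results themselves are a poor safeguard against large, rarely seen weights (cf. [3]).

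Since the objective function of [9] takes no notice of moments beyond the second, one might expect its minimizer to sacrifice them. This paper answers the question *which moments are finite at the optimum*. We assume that every arc lies on a trajectory with positive prior failure probability. For priors that attribute failures to single operations, including both models of [9], we prove that

- the fourth moment is always finite;
- for each $q>4$, the $q$th moment can be infinite, and every Markov test distribution that makes it finite can be exponentially worse in variance;
- in models whose cycles come from structured while loops, the optimal estimator is bounded.

For failures caused by the interplay of two operations, even the third moment can be infinite.

The dangers of importance sampling in Markov chains are well known. Glynn [8] expressed the growth of the variance by a Perron–Frobenius eigenvalue; see also [1]. Juneja and Shahabuddin [12] showed that cycles can make standard heuristics fail, and [11], [12] construct shifts by controlling the likelihood ratio along cycles. In [14], conditions are given for the asymptotic control of higher moments. These results concern given or specially designed shifts. The *optimal* Markov shift is well understood when a zero-variance Markov chain exists [2], for instance when the event of interest is determined by the terminal state. In that situation the cross-entropy method finds it [15]. In a usage model, however, the test goes on after a suspicious operation, and the best Markov chain has in general positive variance and unbounded weights. We know of no earlier result guaranteeing it any moment beyond the second.

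Section 2 fixes the model, and section 3 characterizes the optimal shifts. The main results are in section 4. Structured models are treated in section 5, and interacting operations in section 6.

## 2 Usage models and prior failure probabilities

The usage model has transient states $1,\dots,n-1$ and an absorbing state $n$. All states can be reached from the initial state $1$. The *arcs* are the pairs $(i,j)$ with $i\ne n$ and operational transition probability $p(i,j)>0$. Paths may repeat states and may be empty. Let $U_i$ be the set of paths from $1$ to $i$, and $D_i$ the set of paths from $i$ to $n$. The elements of $D:=D_1$ are the *trajectories*.

For a function $a$ on the arcs, $a(x)$ denotes its product along the path $x$, and $\rho(a)$ the spectral radius of the matrix $(a(i,j))_{i,j<n}$, with zeros off the arcs. A *component* is a strongly connected component of the transient states. Recall that $\rho(a)$ is the largest spectral radius of the blocks belonging to the components.

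As in [9], the unknown functionality $F$ of the program has a prior distribution $Q$, and $c(x,F)\in\{0,1\}$ indicates failure on trajectory $x$. Put $c(x):=E_Q\,c(x,F)$. Our priors define $c$ on all *words*, that is, finite sequences of arcs which need not form a path.

**Definition 2.1.** The prior is *monotone* if $c$ extends to a $[0,1]$-valued function on words with
$$c(uv)\le c(uev)\quad\text{for all words }u,v\text{ and arcs }e. \tag{1}$$
It is a *single-operation prior* if there are random variables $f(e)\in[0,1]$, with an arbitrary joint distribution, such that
$$c(x)=1-E\,s(x),\qquad s(e_1\dots e_k):=\prod_{l=1}^k\,(1-f(e_l)). \tag{2}$$

Single-operation priors are monotone. Non-random values $f(e)$ give the dynamic model (A) of [9]. Independent Bernoulli variables $f(e)$ give the static model (B). Formula (2) also covers, for example, several operations that call the same faulty module.

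Throughout the paper, the prior is monotone and satisfies the following condition:

**(H)** Every arc lies on a trajectory $x$ with $c(x)>0$.

This holds in particular if every operation has a positive prior failure probability.

Let $\mathcal T_P$ be the set of transition matrices $T=(t(i,j))$ with the same arcs as $P=(p(i,j))$. For a trajectory $X$ drawn from $T\in\mathcal T_P$, the estimator
$$S:=L(X)\,c(X,F),\qquad L(x):=p(x)/t(x),$$
is unbiased for the unreliability $Z(F):=E_P\,c(X,F)$. With the arc weights $m_q:=p^q\,t^{1-q}$, its prior moments are
$$G_q(T):=E_QE_T\,S^q=\sum_{x\in D}m_q(x)\,c(x)\qquad(q>1). \tag{3}$$

**Definition 2.2.** The *tail index* of $T$ is $\kappa(T):=\sup\{q\ge1\mid E_T\,L^q<\infty\}$.

The following criterion is of the familiar Perron–Frobenius type (cf. [8]).

**Proposition 2.1.** For $q>1$, the conditions $q<\kappa(T)$, $\;E_T\,L^q<\infty$, $\;G_q(T)<\infty$ and $\rho(m_q)<1$ are equivalent.

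*Proof.* If $\rho(m_q)<1$, then $G_q(T)\le E_TL^q=\sum_{x\in D}m_q(x)<\infty$.

Conversely, let $G_q(T)<\infty$, and let $i$ be transient. By (H), there are $u\in U_i$ and $v\in D_i$ with $c(uv)>0$. By (1), $c(uzv)\ge c(uv)$ for each closed path $z$ at $i$. So the sum of $m_q(z)$ over these closed paths is finite. As this holds for every $i$, we have $\rho(m_q)<1$.

Finally, $\rho(m_q)$ is continuous in $q$, so the supremum in Definition 2.2 is not attained. □

Since $0\le S\le L$, the inequality $q<\kappa(T)$ gives $E_T\,S^q<\infty$ for *every* functionality $F$, even for one that the prior excludes.

## 3 Optimal probability shifts

The expected variance of $S$ is $G_2(T)-E_Q\,Z(F)^2$, so the problem studied in [9] is the minimization of $G_2$. We treat all $G_\alpha$ with $\alpha>1$ at once. We also include $\alpha=1$, by setting
$$G_1(T):=\sum_{x\in D}p(x)\,c(x)\log L(x).$$
Up to an additive constant, this is the objective of the cross-entropy method [16].

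Let $N_{ij}(x)$ count the occurrences of arc $(i,j)$ in $x$. For positive arc weights $m$ with $\rho(m)<1$, define the *flow* of $m$ by
$$\varphi(i,j):=\sum_{x\in D}m(x)\,c(x)\,N_{ij}(x),\qquad \varphi(i):=\sum_j\varphi(i,j). \tag{4}$$
The flow is finite, and by (H) it is positive on every arc. The next optimality condition is standard in form (see [6], [15] for $\alpha=1$). We give the proof because the series are infinite.

**Proposition 3.1.** For $\alpha\ge1$, the function $G_\alpha$ has a unique minimizer $T_\alpha$ in $\mathcal T_P$. A matrix $T\in\mathcal T_P$ equals $T_\alpha$ if and only if $\rho(m_\alpha)<1$ and the flow of $m_\alpha$ satisfies
$$t(i,j)=\varphi(i,j)/\varphi(i)\quad\text{for all arcs }(i,j). \tag{5}$$

*Proof.* Let $T$ satisfy the two conditions, and let $T'\ne T$. Relative entropy is positive for distinct distributions, so
$$\Delta:=\sum_{x\in D}m_\alpha(x)c(x)\log\frac{t(x)}{t'(x)}=\sum_{i<n}\varphi(i)\sum_j t(i,j)\log\frac{t(i,j)}{t'(i,j)}>0 .$$
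For $\alpha=1$, we have $G_1(T')=G_1(T)+\Delta$. For $\alpha>1$, the inequality $e^y\ge1+y$ gives $G_\alpha(T')\ge G_\alpha(T)+(\alpha-1)\Delta$. Thus $T$ is the unique minimizer.

It remains to find such a $T$. For $\alpha=1$, we have $m_1=p$, and (5) defines it. For $\alpha>1$, the series (3) is lower semicontinuous on the compact closure of $\mathcal T_P$. It is finite at $P$, and by (H) it is infinite if some arc has test probability zero. So the minimum is attained in $\mathcal T_P$, and there $\rho(m_\alpha)<1$ by Proposition 2.1. Hence (3), a power series in the arc weights, converges in a neighborhood and may be differentiated term by term:
$$\partial G_\alpha/\partial t(i,j)=(1-\alpha)\,\varphi(i,j)/t(i,j).$$
At the minimum, this expression is the same for all arcs leaving $i$, which is (5). □

Equation (5) is implicit for $\alpha>1$. Explicit examples are obtained by reading it backwards.

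**Proposition 3.2.** Let a graph, a prior, $\alpha\ge1$ and positive arc weights $m$ with $\rho(m)<1$ be given. Define $T$ by (4) and (5). Then there is an operational distribution $P$ on this graph for which $T=T_\alpha$ and $m_\alpha(z)=m(z)$ on all closed paths $z$. If the graph has only one simple cycle $z$, and $\theta:=t(z)<\mu:=m(z)$, then
$$\kappa(T_\alpha)=\alpha\,\frac{\log(1/\theta)}{\log(\mu/\theta)}. \tag{6}$$

*Proof.* Put $a:=m^{1/\alpha}t^{1-1/\alpha}$ and $h(i):=\sum_{v\in D_i}a(v)$. These sums are finite because $a(v)\le m(v)+t(v)$. The numbers $p(i,j):=a(i,j)h(j)/h(i)$ are transition probabilities, and
$$m_\alpha(i,j)=m(i,j)\,h(j)^\alpha/h(i)^\alpha .$$
So $m_\alpha$ and $m$ have the same spectral radius, the same products along closed paths, and proportional flows. Proposition 3.1 gives $T=T_\alpha$. If $z$ is the only simple cycle, then $\rho(m_q)<1$ means $m_q(z)=\theta(\mu/\theta)^{q/\alpha}<1$, which yields (6). □

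For later use, we write the flow in bilinear form. For absolutely summable real functions $\xi,\eta$ on words, let
$$B(\xi,\eta):=\sum_{u,v}\xi(u)\,\eta(v)\,c(uv).$$
Take $T=T_\alpha$ and $m=m_\alpha$. Let $\sigma_i$, $\nu_i$ and $\nu_{ij}$ be the function $x\mapsto m(x)$ restricted to $U_i$, to $D_i$, and to the paths of $D_i$ with first arc $(i,j)$, respectively. For transient $i$, we have $\nu_i=\sum_j\nu_{ij}$. Cutting a trajectory just before an occurrence of $(i,j)$ shows that $\varphi(i,j)=B(\sigma_i,\nu_{ij})$. Therefore (5) becomes
$$B(\sigma_i,\nu_{ij})=t(i,j)\,B(\sigma_i,\nu_i),\qquad B(\sigma_i,\nu_i)>0. \tag{7}$$

## 4 Moments of the optimal estimator

Our main result states that optimization doubles the order of the moment that is under control.

**Proposition 4.1.** For every single-operation prior satisfying (H) and every $\alpha\ge1$,
$$\kappa(T_\alpha)>2\alpha .$$
In particular, for every functionality $F$, the estimator $S$ has a finite fourth moment under the minimum variance chain $T_2$, and a finite variance under the cross-entropy chain $T_1$.

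*Proof.* Let $T=T_\alpha$, $m=m_\alpha$ and $K:=m_{2\alpha}=m^2/t$. By Proposition 2.1, we have to show $\rho(K)<1$.

*Step 1: the form $B$.* Put $\bar\xi:=\sum_u\xi(u)$ and $\hat\xi:=\sum_u\xi(u)s(u)$. Since $s(uv)=s(u)s(v)$, formula (2) gives
$$B(\xi,\eta)=\bar\xi\,\bar\eta-E(\hat\xi\,\hat\eta).$$
So $B$ is a symmetric form of Lorentz type. (This is the known negative definiteness of functions like (2); see [5].) We use the classical fact behind the reversed Cauchy–Schwarz inequality:
$$\sigma\ge0,\quad\sigma\ne0,\quad B(\sigma,\xi)=0\qquad\Longrightarrow\qquad B(\xi,\xi)\le0. \tag{8}$$
Indeed, $0\le\hat\sigma\le\bar\sigma$ implies $\bar\sigma\,|\bar\xi|=|E(\hat\sigma\hat\xi)|\le\bar\sigma\,E|\hat\xi|$. Hence $\bar\xi^{\,2}\le E(\hat\xi^{\,2})$.

*Step 2: a subinvariant function for $K$.* Define
$$\Phi(i):=B(\nu_i,\nu_i)=\sum_{v,v'\in D_i}m(v)\,m(v')\,c(vv')\ \ge0 .$$
Fix a transient state $i$, and put $\xi_j:=\nu_{ij}-t(i,j)\nu_i$ for each successor $j$. The optimality condition (7) says that $B(\sigma_i,\xi_j)=0$. So $B(\xi_j,\xi_j)\le0$ by (8). Using $\sum_j\nu_{ij}=\nu_i$ and $\sum_jt(i,j)=1$, we get
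$$0\ \ge\ \sum_j\frac{B(\xi_j,\xi_j)}{t(i,j)}\ =\ \sum_j\frac{B(\nu_{ij},\nu_{ij})}{t(i,j)}-\Phi(i). \tag{9}$$
For $e=(i,j)$, monotonicity gives
$$B(\nu_{ij},\nu_{ij})=m(e)^2\sum_{v,v'\in D_j}m(v)\,m(v')\,c(evev')\ \ge\ m(e)^2\,\Phi(j). \tag{10}$$
Consequently, for each component $C$,
$$\sum_{j\in C}K(i,j)\,\Phi(j)\le\Phi(i)\qquad(i\in C). \tag{11}$$

*Step 3: strictness.* We show that the block $K_C$ of $K$ has spectral radius less than one. We may assume that $C$ contains a cycle.

Suppose first that some path from a state of $C$ to $n$ has $c>0$. Take a shortest one, and write it as $ev$ with $e=(i,j)$ and $i\in C$. If $j\notin C$, the sum in (9) contains a positive term that was dropped in (11). If $j\in C$, then $c(v)=0$ by minimality. So $s(v)=1$ almost surely, $c(vv)=0<c(evev)$, and (10) is strict. In both cases, (11) is strict at $i$. Multiplying (11) by a positive left Perron vector $\ell$ of $K_C$, we obtain $\rho(K_C)\,\ell\Phi<\ell\Phi$. Since $\ell\Phi\ge0$, this implies $\rho(K_C)<1$.

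Otherwise, $s(v)=1$ almost surely for all $i\in C$ and $v\in D_i$, so that $c(uv)=c(u)$. With $g(j):=\sum_{v\in D_j}m(v)$, equation (7) reduces to $t(i,j)=m(i,j)g(j)/g(i)$ for $i\in C$. Then $K(i,j)=m(i,j)g(i)/g(j)$. Thus $K_C$ is similar to the corresponding block of $m$, and $\rho(K_C)\le\rho(m)<1$. □

The result can be turned into an explicit bound on the contribution of cycles, by the usual loop-erasure decomposition [13]. Cutting successively at last visits, write a trajectory uniquely as
$$x=y_1e_1\,y_2e_2\cdots y_le_l .$$
Here $x^\circ:=e_1\dots e_l$ is a cycle-free trajectory through states $i_1=1,\dots,i_l,n$, and $y_k$ is a possibly empty closed path at $i_k$ that avoids $i_1,\dots,i_{k-1}$.

**Corollary.** Under the assumptions of Proposition 4.1, for all $w\ge1$,
$$T_\alpha\{L(X)>w\,L(X^\circ)\}\ \le\ w^{-2\alpha}\sum_{k=0}^{n-2}\frac{(2\alpha\log w)^k}{k!}.$$

*Proof.* Given $X^\circ$, the closed paths $y_k$ are independent, with probabilities proportional to $t(y_k)$. Regard $y_k$ as a string whose letters are the admissible first-return paths of $i_k$. The probability that it begins with a given string $z$ is $t(z)$. Because $\rho(K)<1$, the letters have total $K$-weight less than one. By Kraft's inequality, every prefix-free set of strings therefore has total $K$-weight at most one.

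Apply this to the strings $z$ with $L(z)>w$ that have no proper prefix with this property. They satisfy $t(z)\le w^{-2\alpha}K(z)$, so $L(y_k)>w$ has conditional probability at most $w^{-2\alpha}$. Hence $2\alpha\sum_k\log L(y_k)$ is stochastically dominated by a sum of $n-1$ independent standard exponential variables. The assertion is the tail formula for this sum. □

Next we show that nothing beyond Proposition 4.1 can be said about the tail index in general.

**Proposition 4.2.** For each $\alpha\ge1$, every number in $(2\alpha,\infty)$ is the tail index of $T_\alpha$ in some usage model with four states and a single-operation prior satisfying (H).

*Proof.* Take the arcs $(1,2)$, $(1,3)$, $(2,3)$, $(3,2)$, $(2,4)$, $(3,4)$. Let $f(1,3)=f(2,4)=1$, and $f=0$ elsewhere. Apply Proposition 3.2 with $m(3,2)=\epsilon\in(0,1)$ and $m=1$ elsewhere. As sequences of states, the failing trajectories are
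$$1,2,(3,2)^k,4;\qquad 1,3,(2,3)^k,4;\qquad 1,3,2,(3,2)^k,4\qquad(k\ge0),$$
with weights $\epsilon^k$, $\epsilon^k$ and $\epsilon^{k+1}$. Up to the common factor $(1-\epsilon)^{-2}$, the flows are
$$\varphi(2,3)=\epsilon(2+\epsilon),\quad\varphi(2,4)=1-\epsilon^2,\quad\varphi(3,2)=3\epsilon,\quad\varphi(3,4)=1-\epsilon .$$
So the only simple cycle has $\mu=\epsilon$ and
$$\theta=\frac{3\epsilon^2(2+\epsilon)}{(1+2\epsilon)^2}=\epsilon\left(1-\Big(\frac{1-\epsilon}{1+2\epsilon}\Big)^2\right)<\mu .$$
The index (6) is continuous in $\epsilon$. As $\epsilon\to0$, we have $\theta\sim6\epsilon^2$, and the index tends to $2\alpha$. As $\epsilon\to1$, we have $\log(1/\theta)\sim1-\epsilon$ and $\log(\mu/\theta)\sim(1-\epsilon)^2/9$, and it tends to infinity. □

One could hope to gain further moments by accepting a slightly larger variance. Within $\mathcal T_P$, this is not always possible.

**Proposition 4.3.** For each $q>4$ there is a $\lambda>1$ with the following property. For every $d\ge1$, there is a usage model with $2d+2$ states, with a single-operation prior satisfying (H), in which every $T\in\mathcal T_P$ with $G_q(T)<\infty$ has
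$$G_2(T)\ \ge\ \lambda^d\,G_2(T_2).$$
The same inequality holds for the expected variances.

*Proof.* The model consists of $d$ nested dialogs. Its states are $a_1,\dots,a_{d+1}$ and $b_0,\dots,b_d$, where $a_1$ is initial and $b_0$ is absorbing. In $a_k$, the user opens the next dialog or asks to close the present one. In $b_k$, the closing is cancelled or confirmed. For $1\le k\le d$, let
$$p(a_k,a_{k+1})=\delta,\quad p(a_k,b_k)=1-\delta,\quad p(b_k,a_k)=\epsilon,\quad p(b_k,b_{k-1})=1-\epsilon .$$
The remaining arc $(a_{d+1},b_d)$ has $p=1$ and $f=1$. All other arcs have $f=0$.

Since $q>4$, we have $\beta:=q/(2q-2)<2/3$. So we can fix $\epsilon$, depending only on $q$, so small that
$$\lambda:=\frac{(1-\epsilon^{2/3})^2}{1-\epsilon^{\beta}}>1 .$$

For $T\in\mathcal T_P$, put $y_k:=t(a_k,b_k)$, $z_k:=t(b_k,a_k)$ and $w_k:=\sqrt{y_kz_k}$. A failing trajectory uses each arc $(a_k,a_{k+1})$ at least once. Those that use each exactly once ascend to $a_{d+1}$ and then descend. They go around the cycle through $a_k$ and $b_k$ any number of times on the way up, and again on the way down. Their contribution to $G_2(T)$ is
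$$\prod_{k=1}^d\frac{\delta^2(1-\epsilon)^2}{(1-y_k)(1-z_k)}\Big(\sum_{l\ge0}\gamma_k^{\,l}\Big)^2,\qquad\gamma_k:=\frac{(1-\delta)^2\epsilon^2}{w_k^2}. \tag{12}$$

Let $G_q(T)<\infty$. By Proposition 2.1, every cycle has $m_q$-weight less than one, which gives $w_k>((1-\delta)\epsilon)^\beta$. Since $(1-y_k)(1-z_k)\le(1-w_k)^2$, formula (12) yields
$$G_2(T)\ \ge\ (\delta(1-\epsilon))^{2d}\,\big(1-((1-\delta)\epsilon)^\beta\big)^{-2d}. \tag{13}$$

For comparison, take $y_k=z_k=\epsilon^{2/3}$, and replace each factor $1-\delta$ in $G_2$ by $1$. The resulting upper bound is a power series in $\delta^2$. It converges near zero, because at $\delta=0$ the matrix of arc weights has spectral radius $\epsilon^{1/3}<1$. Its lowest term can be read off from (12). Hence, for fixed $d$ and $\delta\to0$,
$$G_2(T_2)\ \le\ (\delta(1-\epsilon))^{2d}\,(1-\epsilon^{2/3})^{-4d}\,(1+O(\delta^2)). \tag{14}$$
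The quotient of the right-hand sides of (13) and (14) tends to $\lambda^{2d}$, so it exceeds $\lambda^d$ for small $\delta$. Subtracting $E_Q\,Z(F)^2\ge0$ from both second moments preserves the asserted inequality. □

**Remark 1.** Consider $N$ independent tests drawn from $T_2$, under the assumptions of Proposition 4.1. For every $F$, the sample variance has mean square error $O(1/N)$. If $\operatorname{var}S>0$, the distribution function of the studentized mean differs from the standard normal one by $O(N^{-1/2})$. Indeed, Bentkus and Götze [4] bound this difference by an absolute constant times $N^{-1/2}E|S-Z|^3/(\operatorname{var}S)^{3/2}$. The constants in both $O$-terms depend on the model and on $F$. We do not claim that they are small.

**Remark 2.** The condition $\rho(m_4)<1$ is open, so it persists for $T$ near $T_2$. This bears on the stochastic optimization in [9], where $G_2(T)$ is estimated by $L(X)c(X)$ with $X$ drawn from $P$, or by $L(X)^2c(X)$ with $X$ drawn from the current $T$. The second moments of these observations are at most $E_TL^3$ and $E_TL^4$. So both have finite variance near the optimum.

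**Remark 3.** The priors in Propositions 4.2 and 4.3 belong to both model (A) and model (B). For fixed $m$, the flow (4) depends continuously on the failure probabilities. Hence tail indices arbitrarily close to $2\alpha$ also occur in either model with all failure probabilities strictly between $0$ and $1$.

**Remark 4.** Proposition 4.3 concerns Markov test distributions. Outside this class, bounded weights can always be enforced by Hesterberg's defensive mixture of $T$ with $P$ [10].

## 5 Structured usage models

Whether a power tail can occur depends on the shape of the graph. The following class corresponds to the sequence, selection and while constructs of structured programming [7].

**Definition 5.1.** A transition graph is *while-structured* if it arises from an acyclic one by finitely many of the following steps, multiple arcs being permitted at intermediate stages:

(a) replace an arc $(i,j)$ by $(i,k)$ and $(k,j)$, with a new state $k$;

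(b) duplicate an arc;

(c) attach an arc $(i,i)$ to a transient state.

An example is a hierarchical menu in which every submenu returns to its parent and the program is left from the top menu.

In this section and the next, let $T=T_\alpha$, $m=m_\alpha$ and $W_a(j):=B(\sigma_a,\nu_j)$ for transient states $a$. For every monotone prior, (1) and (7) give
$$B(\sigma_a,\nu_{ij})\ge m(i,j)\,W_a(j),\qquad t(i,j)\ge m(i,j)\,\frac{W_i(j)}{W_i(i)}. \tag{15}$$

**Proposition 5.1.** Let the graph be while-structured, let the prior be a single-operation prior satisfying (H), and let $\alpha\ge1$. Then $T_\alpha$ satisfies $t(z)\ge p(z)$ for every closed path $z$. Consequently $L(x)\le L(x^\circ)$ for all trajectories $x$, and $S$ is bounded.

*Proof.* Put $R(i,j):=W_i(j)/W_i(i)$. Let $i,j,k$ be transient states such that every path from $1$ to $k$ visits $i$, and every path from $k$ to $n$ visits $j$. We claim that
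$$R(i,k)\,R(k,j)\ \ge\ R(i,j). \tag{16}$$
For a word $y$, set
$$\psi(y):=\sum_{u\in U_i}\sum_{v\in D_j}m(u)\,m(v)\,c(uyv).$$
By (2), for all words $a$ and $b$,
$$c(uav)+c(ubv)-c(uv)-c(uabv)=E\big[s(uv)(1-s(a))(1-s(b))\big]\ge0 .$$
Thus $\psi(ab)\le\psi(a)+\psi(b)-\psi(\emptyset)$. Together with $\psi(a),\psi(b)\ge\psi(\emptyset)$, this gives
$$\psi(a)\,\psi(b)\ge\psi(\emptyset)\,\psi(ab).$$
Multiply by $m(a)m(b)$. Then sum over the paths $a$ from $i$ to $k$ that do not return to $i$, and over the paths $b$ from $k$ to $j$ that visit $j$ only at their end. By the assumption on $i,j,k$, the elements of $U_k$ are uniquely of the form $ua$, and those of $D_k$ uniquely of the form $bv$. So the sum reads
$$W_k(j)\,W_i(k)\ge W_i(j)\,W_k(k),$$
which is (16).

The assumption holds when $k$ has just been created from the arc $(i,j)$ by step (a). It remains true later, because undoing a step turns a path between old states into a path that visits the same old states.

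Now take a simple cycle $z$, and undo the construction step by step. As long as the cycle has at least two states, a step either leaves its sequence of states unchanged, or removes a state $k$ between the states $i$ and $j$ from which it was created. By (16), the product of $R$ around the cycle does not increase. (Here $R$ always refers to the final graph.) The initial graph is acyclic, so the cycle eventually shrinks to a single state $i$, where the product is $R(i,i)=1$. The original product was therefore at least one, and (15) gives
$$t(z)\ge m(z)=p(z)^\alpha\,t(z)^{1-\alpha}.$$
Hence $t(z)\ge p(z)$. Every closed path decomposes into simple cycles, and there are only finitely many cycle-free trajectories. □

**Remark 5.** Repeat-until loops behave differently. For $d=1$, the model of Proposition 4.3 is a single such loop around a two-way choice. For any given $q>4$, its probabilities can be chosen so that $G_q(T_2)=\infty$.

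## 6 The case of interacting operations

Some faults appear only if several operations occur in the same session, possibly in a prescribed order. Priors describing such faults are monotone, but in general not of the form (2). A guarantee remains, but it deteriorates with the size of the components.

**Proposition 6.1.** Let $\alpha\ge1$ and $r\ge2$. If the prior is monotone and satisfies (H), and every component has at most $r$ states, then
$$\kappa(T_\alpha)>\frac{\alpha r}{r-1}.$$
This bound is best possible, even if every failure is caused by a pair of operations.

*Proof.* Put $q:=\alpha r/(r-1)$, so that $m_q=(m^r/t)^{1/(r-1)}$. Let $C$ be a component containing a cycle, and let $a\in C$. By (15),
$$W_a(i)=\sum_jB(\sigma_a,\nu_{ij})\ \ge\ \sum_{j\in C}m(i,j)\,W_a(j)\qquad(i\in C). \tag{17}$$
Since $W_a(a)>0$, it follows that $W_a>0$ on $C$. So the matrix
$$H_a(i,j):=m(i,j)\,W_a(j)/W_a(i)\qquad(i,j\in C)$$
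has row sums at most one.

Choose an arc $e=(i_0,j_0)$ leaving $C$, and a trajectory $uev$ with $c(uev)>0$. Extend $u$ within $C$ to a path $u'\in U_a$. Then $c(u'ev)>0$ by (1), so $B(\sigma_a,\nu_{i_0j_0})>0$, and (17) is strict at $i_0$. Thus row $i_0$ of every $H_a$ has sum less than one.

List the states of $C$ as $a_1,\dots,a_r$, with repetitions if necessary, and put $\Psi:=(W_{a_1}\cdots W_{a_r})^{1/(r-1)}$. For $i\in C$, choose $k$ with $a_k=i$. By (15), $t(i,j)\ge H_{a_k}(i,j)$ on the arcs within $C$. The inequality between the geometric and the arithmetic mean now gives
$$m_q(i,j)\,\frac{\Psi(j)}{\Psi(i)}=\left(\frac{\prod_lH_{a_l}(i,j)}{t(i,j)}\right)^{1/(r-1)}\le\ \frac1{r-1}\sum_{l\ne k}H_{a_l}(i,j).$$
So the block of $m_q$ on $C$ is similar to an irreducible substochastic matrix with a deficient row. Hence $\rho(m_q)<1$, and Proposition 2.1 yields the bound.

For sharpness, take a directed cycle on $r$ states. Give each of its states an entry arc from the initial state and an exit arc to the absorbing state. Let $c(x)=1$ if the word $x$ contains both the entry arc and the exit arc of some state, and $c(x)=0$ otherwise. This prior is monotone and satisfies (H).

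Apply Proposition 3.2 with $m=\epsilon$ on the arcs of the cycle and $m=1$ elsewhere. A trajectory fails exactly if it completes a whole number of laps. So each cycle arc has flow $r\epsilon^r/(1-\epsilon^r)^2$, and each exit arc has flow $1/(1-\epsilon^r)$. Therefore
$$\mu=\epsilon^r,\qquad\theta=\left(\frac{r\epsilon^r}{1+(r-1)\epsilon^r}\right)^{r}.$$
For small $\epsilon$, we have $\theta<\mu$. By (6), $\kappa(T_\alpha)\to\alpha r^2/(r^2-r)=\alpha r/(r-1)$ as $\epsilon\to0$. □

With interacting operations, a cycle of three states can thus deprive the minimum variance estimator of its fourth moment, and a cycle of four states of its third. No moment of order greater than two is guaranteed for all model sizes, so the restriction on the prior in Proposition 4.1 cannot be weakened to monotonicity.
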